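\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Computing all eigenvalues of an arbitrary matrix to fixed backward error with nearly linearly many quantum queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

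\begin{document}
\maketitle

\begin{abstract}
Quantum eigenvalue algorithms for non-normal matrices typically return one or a few eigenvalues, and rely on well-conditioned eigenvectors, a spectral gap or a suitable initial state. We give an algorithm for the whole spectrum that needs none of these. Given a block-encoding of an arbitrary $n\times n$ matrix $M$ with $\|M\|\le 1$, it outputs $n$ numbers that, with high probability, are exactly the eigenvalues, with multiplicities, of a matrix within distance $\epsilon$ of $M$. It uses $\tO(n/\epsilon^6)$ queries and, with quantum-readable classical memory (QRAM), $\tO(n/\epsilon^8)$ other operations. We show that $\Omega(n/\epsilon)$ queries are necessary. If $M$ is $s$-sparse and given by its entries, then for fixed small $\epsilon$ the time with QRAM is $n^{1+o(1)}\sqrt{s}$, which is optimal up to the factor $n^{o(1)}$. For dense matrices this is $n^{3/2+o(1)}$, whereas classical algorithms need $\Omega(n^2)$ queries. If $M$ is diagonalizable with eigenvector condition number at most a known $\kappa$, we also approximate all its true complex eigenvalues to within $\epsilon$ with $\tO(n\kappa/\epsilon^5)$ queries. The main algorithm deflates a small number of eigenvalues and predicts the others from a Gaussian perturbation that it never applies.
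\end{abstract}

\section{Introduction}

In numerical linear algebra, to solve the eigenvalue problem of an $n\times n$ matrix means to list its $n$ eigenvalues. The standard classical methods take $O(n^3)$ operations, and the fastest take about as long as a matrix multiplication \cite{banks}. Quantum algorithms usually do something different. Following phase estimation \cite{kitaev}, they estimate one eigenvalue, or attach estimates to the terms of a superposition of eigenvectors.

Shao \cite{shao} extended phase estimation to diagonalizable matrices with real eigenvalues, and pointed out a possible consequence for the classical problem. By measuring the output $O(n\log n)$ times, one might list all the eigenvalues of a sparse, well-conditioned matrix in time nearly linear in $n$. Several obstacles separate this proposal from a general eigensolver. It needs a real spectrum, or an initial state that pairs each eigenvector with its complex conjugate. Its cost grows with the condition number of the eigenvectors, which can be infinite. Every eigenvalue must have enough weight in the initial state.\footnote{The sampling lemma in the arXiv version of \cite{shao} is stated with the largest outcome probability. The union bound in its proof requires the smallest one.} Finally, $O(n\log n)$ samples do not determine large multiplicities exactly.

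In this paper we show that, at fixed precision, nearly linear cost can be achieved for every matrix. Some care is needed in stating the goal. If we put $2^{-n}$ in the lower left corner of a nilpotent Jordan block, then all the eigenvalues move from $0$ to the circle of radius $1/2$. Polynomially many queries to a block-encoding cannot detect such a change. The usual remedy, which is also the guarantee of classical eigensolvers, is backward error.

\begin{prob}\label{prob}
Let $M\in\C^{n\times n}$ with $\|M\|\le1$, and let $\epsilon\in(0,1)$. Output $\tilde\lambda_1,\ldots,\tilde\lambda_n\in\C$ such that
\[
\det(zI-M-\Delta)=\prod_{j=1}^n(z-\tilde\lambda_j)\qquad\text{for some }\Delta\in\C^{n\times n}\text{ with }\|\Delta\|\le\epsilon .
\]
\end{prob}

Here $\|\cdot\|$ is the spectral norm. A single $\Delta$ must account for all $n$ numbers. So it is not enough that each $\tilde\lambda_j$ lies in the pseudospectrum, or that the list has nearly the right distribution. One misplaced eigenvalue can make the answer wrong.

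We access $M$ through a block-encoding, that is, a unitary whose upper left block is $M$. A \emph{query} is a use of this unitary or its inverse, possibly controlled. If only $M/\alpha$ is encoded, then $\epsilon$ should be replaced by $\epsilon/\alpha$ below. \emph{Operations} are one- and two-qubit gates, arithmetic operations and, where stated, accesses to a classically writable, quantum-readable memory (QRAM). We treat arithmetic and rotations as exact, and assume that the block-encoding has polylogarithmically many ancillas. The notation $\tO$ hides polylogarithmic factors in the parameters of the problem.

\subsection{Our results}

A quantum computer has good access to the singular values of the shifted matrices $M-z$. Their product is $|\det(M-z)|$, and the Laplacian of its logarithm counts the eigenvalues. The trouble is that the singular values can be exponentially small on large regions of the plane.

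We handle this in two steps. First, we show that after a small Gaussian perturbation the log-determinant is within $O(\log n)$ of an explicit function, which is insensitive to very small singular values. This function can be estimated with $\tO(n)$ queries without ever sampling the perturbation. It predicts the number of eigenvalues in each square of a grid, up to a logarithmic error. Second, we remove this error. Before making the prediction, we deflate a logarithmic number of eigenvalues in every square where this is possible. They form a reserve which absorbs the error of the prediction. The result is an exact spectrum of a nearby matrix.

\begin{thm}[Informal version of Theorem \ref{thm:main}]
For every block-encoded $M$ with $\|M\|\le1$, Problem \ref{prob} can be solved with $\tO(n/\epsilon^6)$ queries. With QRAM, the number of other operations is $\tO(n/\epsilon^8)$.
\end{thm}

For fixed $\epsilon$ this is, up to logarithms, the time needed to write down the answer. Combining it with Low's simulation of sparse Hamiltonians \cite{low} gives the following.

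\begin{thm}[Informal version of Theorem \ref{thm:sparse}]
Let $M$ be $s$-sparse, with $\|M\|\le1$, and given by oracles for the positions and values of its entries. For fixed $\epsilon$, Problem \ref{prob} can be solved with QRAM in time $n^{1+o(1)}\sqrt s$. For dense $M$ the time is $n^{3/2+o(1)}$.
\end{thm}

So all the eigenvalues of a dense matrix are found, to fixed backward error, in less time than it takes to read the matrix. When the eigenvectors are well conditioned, as in \cite{shao}, we can approximate the eigenvalues of $M$ itself.

\begin{thm}[Informal version of Theorem \ref{thm:forward}]
Let $M$ be block-encoded and diagonalizable, with $\|M\|\le1$ and eigenvector condition number at most a known $\kappa$. Then all its complex eigenvalues, with multiplicities, can be found to within $\epsilon$ using $\tO(n\kappa/\epsilon^5)$ queries and operations. No initial state and no QRAM are needed.
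\end{thm}

In all three results the exponent of $n$ is the best possible. We do not claim this for the exponents of $\epsilon$.

\begin{thm}[Informal version of Theorem \ref{thm:lower}]
For $\epsilon\le1/4$, even for Hermitian $M$, Problem \ref{prob} requires $\Omega(n/\epsilon)$ block-encoding queries. For $s$-sparse $M$ it requires $\Omega(n\sqrt s)$ quantum queries, or $\Omega(ns)$ classical queries, to the entries.
\end{thm}

\subsection{Related works}

The closest work is \cite{shao}, discussed above. Low and Su \cite{lowsu} improved the estimation of one real eigenvalue, given its eigenvector, to $O(\kappa/\epsilon)$ queries. Alase and Karuvade \cite{alase} treat eigenvalues on a known curve. The algorithms of \cite{zzhy,linshang} locate individual complex eigenvalues through the smallest singular value of $M-z$, a test that we also use. Zhang, Wu and Yuan \cite{zwy} recover several eigenvalues from a state supported on them, at a cost exponential in their number for general complex spectra. Contour integrals give eigenvalue counts \cite{futamura} and eigenprojections \cite{dalzell}, provided that the resolvent is bounded on the contour. For Hermitian matrices with a gap, Chen, Gily\'en and de Wolf \cite{cgw} find the top eigenvector in time $n^{3/2+o(1)}$. Our deflation step follows their combination of unbiased tomography with the noisy power method \cite{hardt}. We know of no earlier quantum algorithm for Problem \ref{prob} on arbitrary matrices, other than learning the matrix and solving the problem classically.

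Classically, Banks et al.\ \cite{banks} diagonalize any matrix to backward error $\epsilon$ in nearly matrix multiplication time, by adding Gaussian noise. Their cost is only polylogarithmic in $1/\epsilon$, so our advantage is confined to moderate precision. Colbrook \cite{colbrook} gives a deterministic regularization. In these works the perturbed matrix has conditioning polynomial in $n$, which we could not afford. Spectral density estimation (see \cite{musco} for normal matrices) approximates the spectrum only in an average sense, and allows some eigenvalues to be misplaced.

Counting eigenvalues through singular values is Girko's method \cite{girko}. The effect of small noise on log-determinants was studied by \'Sniady \cite{sniady}, and quantitatively by Vogel and Zeitouni \cite{vz}. Our function $F_t$ is a form of the known expression for the Fuglede--Kadison determinant of an operator plus a free circular element, see \cite{zhong}. The moment calculations behind Proposition \ref{prop:conc} are of a standard kind, see for instance \cite{fk}. What we need from them is a logarithmic error that is uniform in the matrix and in the noise level.

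\subsection{Organization of the paper}

Section \ref{sec:arb} solves Problem \ref{prob} and applies the result to sparse and dense matrices. Section \ref{sec:diag} treats diagonalizable matrices, and Section \ref{sec:lower} proves the lower bounds. Appendix \ref{app:tools} lists the quantum techniques that we use. Appendices \ref{app:tomo} and \ref{app:mean} prove two auxiliary lemmas.

\section{Arbitrary matrices}\label{sec:arb}

We first introduce the objects that the algorithm works with. We then show, with no reference to quantum computing, that they determine a solution of Problem \ref{prob}. After that we show how to compute them. We write $B-z$ for $B-zI$, $\sigma_{\min}$ for the smallest singular value, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

\subsection{Main idea}\label{sec:idea}

Let $1/h$ be a positive integer, and identify $\C$ with $\mathbb{R}^2$. The grid $h\mathbb{Z}^2$ divides $[-2,2]^2$ into $N=16/h^2$ closed squares. For a grid point $a$ and a square $Q$, the relation $a\in Q$ means that $a$ is a corner of $Q$. Let $\chi(x)=\cos^2(\pi x/2)$ for $|x|\le1$ and $\chi(x)=0$ otherwise. Put
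\[
\phi_a(z)=\chi_1\chi_2,\qquad \chi_1=\chi\big({\rm Re}(z-a)/h\big),\quad \chi_2=\chi\big({\rm Im}(z-a)/h\big).
\]
These functions are nonnegative and have Lipschitz gradients. On a square $Q$, the four $\phi_a$ with $a\in Q$ sum to $1$ and all others vanish. Since $\chi''=\pi^2(\frac12-\chi)$ on $(-1,1)$, inside the support of $\phi_a$ we have
\begin{equation}\label{eq:lap}
\nabla^2\phi_a=\frac{\pi^2}{h^2}\Big(\frac{\chi_1+\chi_2}{2}-2\chi_1\chi_2\Big),\qquad |\nabla^2\phi_a|\le\frac{\pi^2}{h^2}.
\end{equation}
For a locally integrable real function $u$ define $J_{Q,a}(u)=\frac1{4\pi}\int_Q u\,\nabla^2\phi_a$. Then
\begin{equation}\label{eq:J}
\sum_{a\in Q}J_{Q,a}(u)=0,\qquad |J_{Q,a}(u)|\le\avg_Q|u|,\qquad J_{Q,a}(1)=0,
\end{equation}
where $\avg_Q$ is the average over $Q$. The last identity holds because $\chi'(0)=\chi'(\pm1)=0$. Let $A$ have eigenvalues $\mu_j$, and let $u(z)=\log|\det(A-z)|^2$. Since $\nabla^2\log|z|^2=4\pi\delta_0$, every grid point $a$ in the interior of $[-2,2]^2$ satisfies
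\begin{equation}\label{eq:girko}
\sum_{Q\ni a}J_{Q,a}(u)=\sum_j\phi_a(\mu_j).
\end{equation}

We cannot estimate $u$ directly. For a square matrix $C$ and $t>0$ we use instead
\begin{equation}\label{eq:F}
F_t(C)=\sup_{w>0}\Big\{\log\det(C^\dag C+w)-\frac wt\Big\}.
\end{equation}
We will see that $F_t(C)$ predicts $\log|\det(C+\sqrt t\,G)|^2$ for a Gaussian matrix $G$. By (\ref{eq:girko}), this predicts the smoothed eigenvalue counts. By the first identity in (\ref{eq:J}), the error made on a square only moves some mass between its four corners. If we have a few eigenvalues in that square which we are free to place at any corner, then we can cancel the error. Such eigenvalues come from deflation.

\begin{defn}\label{def:defl}
Fix an integer $k\ge1$ and $\eta>0$. A \emph{deflation} of $M$ is a sequence of triples $(Q_i,z_i,v_i)$, $i=1,\ldots,r$, in which $Q_i$ is a square, $z_i$ is a point of $Q_i$, the $v_i\in\C^n$ are orthonormal, no square occurs more than $4k$ times, and
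\[
\|P_{i-1}(M-z_i)v_i\|\le8\eta,\qquad\text{where } P_i=I-\sum_{j\le i}v_jv_j^\dag .
\]
A square is \emph{full} if it occurs $4k$ times. The \emph{remainder} $B$ is the compression of $M$ to the range of $P=P_r$, which has dimension $d=n-r$. The deflation is \emph{complete} if $r=n$, or if $\sigma_{\min}(B-z)\ge\eta$ at every point $z$ of every square that is not full.
\end{defn}

After a complete deflation, every square either holds a reserve of $4k$ eigenvalues or has a bounded resolvent. On squares of the second kind the prediction will be almost exact.

\subsection{Error analysis}

\begin{lem}\label{lem:F}
Let $C$ be a $d\times d$ matrix and $\nu(w)=w\tr(C^\dag C+w)^{-1}$.
\begin{enumerate}
\item[(a)] $F_t(C)\ge\log|\det C|^2$, with equality if $C$ is invertible and $t\|C^{-1}\|_F^2\le1$.
\item[(b)] For every $W\ge dt$,
\[
F_t(C)=\log\det(C^\dag C+W)-\int_0^W\min\{\nu(w),w/t\}\,\frac{dw}{w}.
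\]
\item[(c)] The function $z\mapsto F_t(C-z)$ is continuous and subharmonic.
\end{enumerate}
\end{lem}

\begin{proof}
Let $g(w)$ be the expression in braces in (\ref{eq:F}). It is concave, and $g'(w)=(\nu(w)-w/t)/w$. As $w\to0$ we have $g\to\log|\det C|^2$ and, for invertible $C$, $g'\to\|C^{-1}\|_F^2-1/t$. This gives (a). Since $\nu\le d$, we have $g'(W)\le0$. So $\sup g=g(W)+\int_0^W\max\{-g',0\}\,dw$, which is (b). Continuity follows from (b) by dominated convergence. By the Cauchy--Binet formula, $\det((C-z)^\dag(C-z)+w)$ is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. A continuous supremum of subharmonic functions is subharmonic.
\end{proof}

In the following, $G$ is a $d\times d$ matrix of independent complex Gaussians with density $\pi^{-1}e^{-|g|^2}$.

\begin{prop}\label{prop:conc}
Let $C$ be any $d\times d$ matrix, let $t>0$, and put $D=\log|\det(C+\sqrt t\,G)|^2-F_t(C)$.
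\begin{enumerate}
\item[(a)] $\Pr(|D|>x)\le8d\,e^{-x/2}$ for all $x\ge0$. Consequently $\E e^{|D|/4}\le9d$.
\item[(b)] If $C$ is invertible and $q=t\|C^{-1}\|_F^2\le1/2$, then $\E|D|\le6\sqrt q$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $A=C+\sqrt t\,G$ and $F=F_t(C)$. By the unitary invariance of $G$, we may assume that $C=\diag(\sigma_1,\ldots,\sigma_d)$ with $\sigma_j\ge0$.

\emph{Upper tail.} Expand $\det A$ in the principal minors $\det G_S$, $S\subseteq\{1,\ldots,d\}$. These are orthogonal random variables with $\E|\det G_S|^2=|S|!$. So
\begin{equation}\label{eq:second}
\E|\det A|^2=\sum_S|S|!\,t^{|S|}\prod_{j\notin S}\sigma_j^2=\int_0^\infty e^{-s}\det(C^\dag C+ts)\,ds .
\end{equation}
The integrand is at most $e^F$ by (\ref{eq:F}). For $s\ge2d$, comparison with its value at $2d$ bounds it by $e^Fe^{-(s-2d)}(s/2d)^d\le e^Fe^{-(s-2d)/2}$. Hence $\E e^D\le2d+2$, and $\Pr(D>x)\le4de^{-x}$.

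\emph{Lower tail.} Let $0<y\le1$. For $H>0$ we have $\det H^{-1}=\pi^{-d}\int_{\C^d}e^{-v^\dag Hv}dv$. For fixed $v$, the vector $Av$ is Gaussian with mean $Cv$ and covariance $\rho I$, where $\rho=t\|v\|^2$. Therefore
\[
\E\det(A^\dag A+yt)^{-1}=\pi^{-d}\int_{\C^d}(1+\rho)^{-d}\exp\Big(-y\rho-\frac{\|Cv\|^2}{1+\rho}\Big)dv .
\]
Substitute $\zeta=v/\sqrt{1+\rho}$. This maps $\C^d$ onto the ball $t\|\zeta\|^2<1$, and $dv=(1+\rho)^{d+1}d\zeta$. Since $(1+\rho)e^{-y\rho}\le1/y$, for every $w>0$ the expectation is at most
\[
\frac1{y\pi^{d}}\int_{t\|\zeta\|^2<1}e^{-\|C\zeta\|^2}d\zeta
\le\frac{e^{w/t}}{y\pi^{d}}\int_{\C^d}e^{-\|C\zeta\|^2-w\|\zeta\|^2}d\zeta
=\frac{e^{w/t}}{y\det(C^\dag C+w)} .
\]
Optimizing over $w$ gives
\begin{equation}\label{eq:inverse}
\E\det(A^\dag A+yt)^{-1}\le e^{-F}/y .
\end{equation}
Next, $\det(A^\dag A+yt)\le|\det A|^2\exp(yt\|A^{-1}\|_F^2)$. We have $\|A^{-1}\|_F^2=\sum_j\ell_j^{-2}$, where $\ell_j$ is the distance from the $j$-th column of $A$ to the span of the others. Given the other columns, $\ell_j$ is distributed as $|c+\sqrt t\,g|$ for some $c\in\C$ and a standard complex Gaussian $g$. So $\Pr(\ell_j^2<dyt)\le dy$, and $yt\|A^{-1}\|_F^2\le1$ except with probability $d^2y$. With (\ref{eq:inverse}) and Markov's inequality,
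\[
\Pr(D<-x)\le d^2y+e^{1-x}/y .
\]
For $y=e^{-x/2}/d$ this is at most $4de^{-x/2}$. This proves the tail bound in (a). Integrating it gives $\E e^{|D|/4}\le1+8d$.

\emph{Part (b).} By Lemma \ref{lem:F}(a), $D=2\log|Y|$ with $Y=\det A/\det C$. We have $\E Y=1$, and (\ref{eq:second}) gives $\E|Y|^2\le\sum_{j\ge0}q^j\le1+2q$. So $\E|Y-1|\le\sqrt{2q}$. Also $\E D\ge0$, because $G$ and $e^{i\theta}G$ have the same law and $\log|\det(C+z\sqrt t\,G)|$ is subharmonic in $z$. Thus $\E|D|\le2\,\E\max\{D,0\}\le4\,\E|Y-1|\le6\sqrt q$.
\end{proof}

For the rest of Section \ref{sec:arb} we fix
\begin{equation}\label{eq:param}
h=\frac1{\lceil8/\epsilon\rceil},\quad L=4\log(90nN),\quad k=\lceil L\rceil+4,\quad
\eta=\frac{\epsilon}{32\sqrt{kN}},\quad\gamma=\frac{\eta}{1000N},\quad t=\frac{\gamma^2}{n}.
\end{equation}
Thus $N=O(\epsilon^{-2})$ and $1/\eta=\tO(\epsilon^{-2})$. Suppose that we have a complete deflation with $r<n$, and put $f(z)=F_t(B-z)$. Suppose also that we have real numbers $\tilde J_{Q,a}$, for all squares $Q$ and corners $a\in Q$, with
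\begin{equation}\label{eq:acc}
|\tilde J_{Q,a}-J_{Q,a}(f)|\le\begin{cases}1&\text{if $Q$ is full},\\ 1/(16N)&\text{otherwise}.\end{cases}
\end{equation}
We turn them into a list by the following \emph{rounding rule}.
\begin{enumerate}
\item For each full square, subtract from its four numbers $\tilde J_{Q,a}$ their average.
\item Let $\Gamma$ be the graph formed by the corners and sides of the full squares. For each vertex $a$ put $\tilde m_a=\sum_{Q\ni a}\tilde J_{Q,a}$. The sum includes squares that are not full.
\item Choose a rooted spanning tree in each component of $\Gamma$. Let $T_a$ consist of $a$ and its descendants, and let $S_a$ be an integer nearest to $\sum_{b\in T_a}\tilde m_b$. Put
\[
c_a=S_a-\sum_{b\text{ child of }a}S_b+k\cdot\#\{\text{full }Q\ni a\}.
\]
\item List each vertex $a$ exactly $c_a$ times, and append the $z_i$ for which $Q_i$ is not full.
\end{enumerate}

\begin{prop}\label{prop:round}
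Under these assumptions all $c_a$ are nonnegative, and the rounding rule outputs $n$ numbers that solve Problem \ref{prob}.
\end{prop}

\begin{proof}
We construct $\Delta$ as a sum of three perturbations.

\emph{The deflation.} Let $\Delta_1=-\sum_iP_{i-1}(M-z_i)v_iv_i^\dag$. Since $r\le4kN$,
\[
\|\Delta_1\|\le\|\Delta_1\|_F\le8\eta\sqrt{4kN}=\epsilon/2 .
\]
We have $(M+\Delta_1)v_i\in z_iv_i+{\rm span}(v_1,\ldots,v_{i-1})$ and $\Delta_1P=0$. So $M+\Delta_1$ is block upper triangular with diagonal blocks $z_1,\ldots,z_r,B$. Also $|z_i-v_i^\dag Mv_i|\le8\eta$, so $|z_i|\le5/4$. In particular, all vertices of $\Gamma$ are in the interior of $[-2,2]^2$.

\emph{The noise.} Let $A=B+\sqrt t\,G$ and $u(z)=\log|\det(A-z)|^2$. We claim that for some $G$
\begin{equation}\label{eq:goodG}
\|\sqrt t\,G\|<\eta,\qquad\max_Q\avg_Q|u-f|\le L,\qquad\sum_{Q\text{ not full}}\avg_Q|u-f|\le0.06 .
\end{equation}
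The standard bound for real Gaussian matrices \cite{ds} gives $\E\|G\|\le2\sqrt{2d}$. So the first condition fails with probability at most $3\gamma/\eta<0.1$. By Jensen's inequality and Proposition \ref{prop:conc}(a), $\E\exp(\frac14\avg_Q|u-f|)\le9n$. So the second fails with probability at most $9nNe^{-L/4}=0.1$. On a square that is not full, $t\|(B-z)^{-1}\|_F^2\le\gamma^2/\eta^2$. By Proposition \ref{prop:conc}(b), the sum in the third condition has expectation at most $6N\gamma/\eta=0.006$, so this condition fails with probability at most $0.1$. The claim follows.

Fix such a $G$. Let $\Delta_2$ act as $\sqrt t\,G$ on the range of $P$ and as zero on its kernel. The eigenvalues of $M+\Delta_1+\Delta_2$ are $z_1,\ldots,z_r$ together with the eigenvalues $\mu_1,\ldots,\mu_d$ of $A$. We have $\|A\|<2$, and $A-z$ is invertible on every square that is not full. Hence each $\mu_j$ lies in a full square.

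\emph{The matching.} For a vertex $a$ of $\Gamma$ put $m_a=\sum_j\phi_a(\mu_j)$. For a full square put $e_{Q,a}=\tilde J_{Q,a}-J_{Q,a}(u)$, using the numbers after step 1. By (\ref{eq:J}), (\ref{eq:acc}) and (\ref{eq:goodG}),
\[
\sum_{a\in Q}e_{Q,a}=0,\qquad|e_{Q,a}|\le L+2 .
\]
Let $m'_a=m_a+\sum_{\text{full }Q\ni a}e_{Q,a}$. The four corners of a full square lie in one component of $\Gamma$. So the sum of $m'$ over a component equals the sum of $m$, and this is an integer, because each $\mu_j$ contributes $0$ or $1$ to it. By (\ref{eq:girko}),
\[
\sum_a|\tilde m_a-m'_a|\le\sum_{Q\text{ not full}}\ \sum_{a\in Q}|\tilde J_{Q,a}-J_{Q,a}(u)|\le\frac14+4\cdot0.06<\frac12 .
\]
Hence $\theta_a=S_a-\sum_{b\in T_a}m'_b$ satisfies $|\theta_a|<1$. At a root $\theta_a$ is an integer, so it is zero. Moreover,
\[
S_a-\sum_{b\text{ child of }a}S_b=m'_a+\theta_a-\sum_{b\text{ child of }a}\theta_b .
\]
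For each tree edge, joining a child $b$ to its parent $a$, choose a full square $Q$ that has this edge as a side. Add $\theta_b$ to $e_{Q,b}$ and subtract it from $e_{Q,a}$. Each $e_{Q,a}$ is changed at most twice. So the resulting numbers $e'_{Q,a}$ satisfy $|e'_{Q,a}|\le L+4\le k$, they still sum to zero on each square, and
\begin{equation}\label{eq:c}
c_a=\sum_j\phi_a(\mu_j)+\sum_{\text{full }Q\ni a}(k+e'_{Q,a})\ge0 .
\end{equation}

Equation (\ref{eq:c}) describes a fractional assignment. Each $\mu_j$ sends mass $\phi_a(\mu_j)$ to $a$. Each $z_i$ with $Q_i$ full sends mass $(k+e'_{Q_i,a})/(4k)$ to each corner $a$ of $Q_i$. Each of these eigenvalues sends total mass $1$, over distances at most $\sqrt2h$, and $a$ receives the integer $c_a$. By the integrality theorem for network flows, there is an integral assignment with the same properties. So the output has $n$ entries, and they can be matched one-to-one with the eigenvalues of $M+\Delta_1+\Delta_2$ within distance $\sqrt2h$.

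Finally, take a Schur form of $M+\Delta_1+\Delta_2$, and replace each diagonal entry by its match. This is a perturbation $\Delta_3$ of norm at most $\sqrt2h$. The sum of the three perturbations has norm at most $\epsilon/2+\eta+\sqrt2h<\epsilon$.
\end{proof}

\subsection{Two quantum subroutines}

We store $v_1,\ldots,v_r$ in QRAM. Since $P=\frac12\big(I+\prod_i(I-2v_iv_i^\dag)\big)$, we can block-encode $P$ with $\tO(r+1)$ operations. For $z\in[-2,2]^2$ we have $1+|z|<4$. So we can block-encode $C_z/4$, where
\[
C_z=P(M-z)P,
\]
with one query and $\tO(r+1)$ operations. The point $z$ may be held in a quantum register. On the range of $P$, the matrix $C_z$ acts as $B-z$. Below, $\xi$ denotes a sufficiently small inverse polynomial in the parameters, and ``with high probability'' means with failure probability as small as any fixed inverse polynomial.

We use two lemmas. The first is a simple version of the tomography of \cite{cgw}. The second is an instance of quantum multilevel Monte Carlo \cite{mlmc}. They are proved in Appendices \ref{app:tomo} and \ref{app:mean}.

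\begin{lem}\label{lem:tomo}
Suppose that a circuit prepares $\ket0\ket y+\ket{\bot}$, where $y\in\C^n$ and the flag register of $\ket\bot$ is orthogonal to $\ket0$. Assume QRAM.
\begin{enumerate}
\item[(a)] With $m$ controlled uses of the circuit and $\tO(m+n)$ operations, we can compute $\hat y\in\C^n$ such that $\E|b^\dag(\hat y-y)|^2\le8/m$ for every unit vector $b$. In particular $\E\|\hat y-y\|^2\le8n/m$.
\item[(b)] For $\delta\in(0,1)$, with $\tO(n/\delta)$ controlled uses of the circuit and its inverse and $\tO(n/\delta+\delta^{-3})$ operations, we can compute $\hat y$ such that $\|\hat y-y\|\le\delta$ with probability at least $0.9$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:mean}
Let $Y$ be a function from $\{0,1\}^p$ to $[-R,R]$, and let $\delta>0$. Suppose that for each $\tau\in[\delta/8,R]$, a circuit of cost $T/\tau$ outputs $Y(x)$ to within $\tau$ with probability at least $2/3$ on every input $x$. Then the mean of $Y$ can be estimated to within $\delta$, with high probability, at cost $\tO(T/\delta)$, provided that $p$ is polylogarithmic.
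\end{lem}

The first subroutine extends a deflation.

\begin{prop}\label{prop:defl}
Given a deflation with $r<n$, there is a quantum algorithm that, with high probability, either appends a valid triple or correctly reports that the deflation is complete. It uses $\tO(n/\eta^2)$ queries and $\tO((r+1)n/\eta^2+\eta^{-3})$ operations.
\end{prop}

\begin{proof}
For $j=2,3$, let $p_j$ be a real even polynomial of degree $\tO(1/\eta)$ with $|p_j|\le1$ on $[-4,4]$, $p_j\ge0.9$ on $[0,j\eta]$, and $|p_j|\le\xi$ on $[(j+1)\eta,4]$. By singular value transformation, we can block-encode the Hermitian matrix $H_{j,z}=P\,p_j\big((C_z^\dag C_z)^{1/2}\big)P$ with $\tO(1/\eta)$ queries.

\emph{Finding the point.} Take an $\eta$-net in each square that is not full. There are $O(\eta^{-2})$ net points in total, each labelled by its square. Prepare their uniform superposition, and apply $H_{2,z}$ to half of a maximally entangled state of $\C^n\otimes\C^n$. If the deflation is not complete, then some net point has $\sigma_{\min}(B-z)\le2\eta$, and the success amplitude is $\Omega(\eta/\sqrt n)$. In that case $\tO(\sqrt n/\eta)$ rounds of amplitude amplification return a net point with high probability. If no point is returned, we report that the deflation is complete. The points with $\sigma_{\min}(B-z)>3\eta$ have total success amplitude at most $\xi$ before amplification, and $\tO(\xi\sqrt n/\eta)$ after it. So we may assume that we have a point $z$ with $\sigma_{\min}(B-z)\le3\eta$.

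\emph{Finding a vector with constant overlap.} Put $H=H_{3,z}$. It has a unit eigenvector $b$ with eigenvalue at least $0.9$. Let $x$ have independent random entries $\pm1/\sqrt n$. Since $\E|b^\dag x|^2=1/n$ and $\E|b^\dag x|^4\le3/n^2$, the Paley--Zygmund inequality gives $|b^\dag x|\ge1/\sqrt{2n}$ with probability at least $1/12$.

Repeat the following at most $\lceil\log_2(2n)\rceil$ times. Estimate $y=Hx$ by Lemma \ref{lem:tomo}(a). If $\|\hat y\|\ge0.4$, stop. Otherwise replace $x$ by $\hat y/\|\hat y\|$. With $m=O(n\log(2n))$, Markov's inequality shows that, with probability at least $0.9$, in every repetition
\[
\|\hat y-y\|\le0.1,\qquad|b^\dag(\hat y-y)|\le0.1/\sqrt{2n}.
\]
Then each replacement multiplies $|b^\dag x|$ by at least $(0.9-0.1)/0.4=2$. As $|b^\dag x|\le1$, the loop must stop, and it stops with $\|Hx\|\ge0.3$.

\emph{Refining the vector.} The vector $y=Hx$ lies in the range of $P$, and $\|C_zy\|\le4\eta\|y\|+4\xi$. Use Lemma \ref{lem:tomo}(b) to find $\hat y$ within $\eta/10$ of $y$, and compute $v=P\hat y/\|P\hat y\|$ classically. If $\xi\le\eta/10$, then
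\[
\|C_zv\|\le\frac{4\|y\|+0.8}{\|y\|-0.01}\,\eta\le7\eta .
\]
So an attempt produces such a $v$ with constant probability. We estimate $\|C_zv\|$ to within $\eta/2$ by amplitude estimation, and accept if the estimate is at most $7.5\eta$. With high probability, logarithmically many attempts produce an accepted vector, and it satisfies $\|C_zv\|\le8\eta$. The dominant cost is $\tO(n/\eta)$ uses of $H$.
\end{proof}

The second subroutine estimates the integrals. It is cheap because of the minimum in Lemma \ref{lem:F}(b). Resolving singular values of size $\sqrt w$ costs $1/\sqrt w$ queries, but we never have to count more than $w/t$ of them. These two effects cancel.

\begin{prop}\label{prop:est}
Let $\gamma',\delta\in(0,1]$, $t'=\gamma'^2/n$ and $g(z)=F_{t'}(B-z)$. For a square $Q$ of any grid as in Section \ref{sec:idea}, and a corner $a\in Q$, we can estimate $J_{Q,a}(g)$ to within $\delta$, with high probability, using $\tO(n/(\gamma'\delta))$ queries. The number of operations is larger by a factor $\tO(r+1)$. If $r=0$, no QRAM is used.
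\end{prop}

\begin{proof}
Let $\nu(z,w)=w\tr((B-z)^\dag(B-z)+w)^{-1}$ and $Y(z,w)=\min\{\nu(z,w),w/t'\}$. Put $w_0=\delta t'/4$, and let $W$ be the least number $2^\ell w_0$, $\ell\in\mathbb{N}$, that is at least $64n/\delta$. In Lemma \ref{lem:F}(b), the first term is within $16n/W\le\delta/4$ of the constant $d\log W$. The integral over $[0,w_0]$ is at most $\delta/4$. So by (\ref{eq:J}), up to an error $\delta/2$,
\[
J_{Q,a}(g)\approx-\sum_{b=w_0,2w_0,\ldots,W/2}\ \avg_{(z,w)\in Q\times[b,2b]}\Big[\frac{h^2\nabla^2\phi_a(z)}{4\pi}\cdot\frac bw\cdot Y(z,w)\Big].
\]
There are logarithmically many terms, so we may consider one value of $b$. The factor in front of $Y$ is known and has modulus at most $1$. Also $0\le Y\le R:=\min\{n,2b/t'\}$. The integrand has a polynomially bounded Lipschitz constant. Thus the average may be replaced, with error $\xi$, by an average over a grid indexed by logarithmically many bits. By Lemma \ref{lem:mean}, it remains to estimate a single value $Y(z,w)$ to within $\tau\le R$ with $\tO(n/(\gamma'\tau))$ queries.

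Let $U$ be the block-encoding of $C_z/4$, let $\Pi$ project its ancillas onto $\ket0$, and put $V=(2\Pi-I)U^\dag(I-2\Pi)U$. Let $v$ be a right singular vector of $C_z$ with singular value $\sigma=4\sin\theta$. By Jordan's lemma, $\ket0\ket v$ is a combination of eigenvectors of $V$ with eigenvalues $e^{\pm2i\theta}$. Choose $\beta\in(0,1)$ with $(1-\beta)^2=\beta w/4$. Then
\[
\Big\|(1-\beta)\sum_{j\ge0}\beta^jV^j\ket0\ket v\Big\|^2=\frac{(1-\beta)^2}{(1-\beta)^2+4\beta\sin^2\theta}=\frac{w}{w+\sigma^2}.
\]
The sum is a convex combination of unitaries. As $1/(1-\beta)=O(1+b^{-1/2})$, it can be truncated with error $\xi$ after $\tO(1+b^{-1/2})$ terms. We take the number of terms to be a power of two, so that the coefficient state is a product state. Apply $P$ and then this combination to half of a maximally entangled state. The success amplitude is $\sqrt{\nu(z,w)/n}+O(\xi)$.

With $m$ steps of amplitude estimation we obtain $\sqrt\nu$ to within $O(\sqrt n/m)$. Cap the estimate at $\min\{n,w/t'\}^{1/2}\le\sqrt R$ and square it. This gives $Y$ to within $O(\sqrt{nR}/m)$. So $m=O(\sqrt{nR}/\tau)$ suffices, and the number of queries is
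\[
\tO\Big(\frac{\sqrt{nR}\,(1+b^{-1/2})}{\tau}\Big)=\tO\Big(\frac{n+\sqrt{n/t'}}{\tau}\Big)=\tO\Big(\frac{n}{\gamma'\tau}\Big).\qedhere
\]
\end{proof}

\subsection{Main result}

\begin{algorithm}[H]
\caption{Quantum algorithm for all the eigenvalues of an arbitrary matrix}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A block-encoding of $M\in\C^{n\times n}$, the precision $\epsilon\in(0,1)$, and the parameters (\ref{eq:param}).
\ENSURE The $n$ eigenvalues of a matrix within distance $\epsilon$ of $M$.
\STATE Start with the empty deflation. Extend it by Proposition \ref{prop:defl} until it is complete.
\STATE If $r=n$, return $z_1,\ldots,z_n$.
\STATE For each full $Q$ and $a\in Q$, compute $\tilde J_{Q,a}$ by Proposition \ref{prop:est} with $\gamma'=\gamma$, $\delta=1$.
\STATE For each other $Q$ and $a\in Q$, compute $\tilde J_{Q,a}$ by Proposition \ref{prop:est} with $\gamma'=\eta$, $\delta=1/(16N)$.
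\STATE Return the list given by the rounding rule.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $M\in\C^{n\times n}$ be any matrix with $\|M\|\le1$, given by a block-encoding. With probability at least $0.99$, Algorithm \ref{alg:main} solves Problem \ref{prob}. It uses $\tO(n/\epsilon^6)$ queries, $\tO(n/\epsilon^8)$ other operations, and $\tO(n/\epsilon^2)$ words of QRAM.
\end{thm}

\begin{proof}
The subroutines are called $\tO(\epsilon^{-2})$ times, so we may assume that all calls succeed. If $r=n$, then the perturbation $\Delta_1$ in the proof of Proposition \ref{prop:round} shows that the output is correct. Otherwise, on a square that is not full, Lemma \ref{lem:F}(a) gives
\[
F_{\eta^2/n}(B-z)=\log|\det(B-z)|^2=f(z).
\]
So steps 3 and 4 produce numbers satisfying (\ref{eq:acc}), and Proposition \ref{prop:round} applies.

Step 1 makes at most $4kN+1$ calls, and so uses $\tO(Nn/\eta^2)=\tO(n/\epsilon^6)$ queries. Each of the $4N$ estimates in steps 3 and 4 uses $\tO(nN/\eta)$ queries, which again gives $\tO(n/\epsilon^6)$. Since $r\le4kN=\tO(\epsilon^{-2})$, the bounds on operations and memory follow. The rounding rule takes $O(N+n)$ operations.
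\end{proof}

\begin{rem}
QRAM only serves to read data that the algorithm has already computed, so the query bound holds without it. The matrix $G$ appears only in the proof. The algorithm guarantees that $\Delta$ exists, but it computes neither $\Delta$ nor the eigenvectors of $M+\Delta$.
\end{rem}

\subsection{Sparse and dense matrices}

We call $M$ $s$-sparse if each row and column has at most $s$ nonzero entries. Sparse access consists of an oracle for the entries, given with polylogarithmically many bits, and oracles for the positions of the nonzero entries in each row and column. For dense matrices we take $s=n$, and only the entry oracle is needed.

\begin{thm}\label{thm:sparse}
Let $M$ be $s$-sparse with $\|M\|\le1$, and let $1/n\le\epsilon<1$. Given sparse access and QRAM, Problem \ref{prob} can be solved with probability at least $0.99$ using $n^{1+o(1)}\sqrt s/\epsilon^6$ oracle calls and $n^{1+o(1)}(\sqrt s/\epsilon^6+1/\epsilon^8)$ operations.
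\end{thm}

\begin{proof}
The matrix $H=\left(\begin{smallmatrix}0&M\\M^\dag&0\end{smallmatrix}\right)$ is Hermitian and $s$-sparse, and its columns have Euclidean norm at most $1$. By \cite[Theorem 2]{low}, $e^{iH/2}$ can be implemented to error $c\epsilon$, for any constant $c>0$, with $\tO(\sqrt s)\,(\log(2s/\epsilon))^{O(\sqrt{\log s})}\le\sqrt s\,n^{o(1)}$ oracle calls and operations. Take the logarithm of this unitary \cite[Corollary 71]{gslw}, which uses it $O(\log(2/\epsilon))$ times, after reducing the simulation error by the same factor. Selecting the upper right block, we obtain a circuit that exactly block-encodes $M'/\alpha$, where $\alpha\ge1$ is an absolute constant and $\|M'-M\|\le\epsilon/2$. Apply Theorem \ref{thm:main} to $M'/\alpha$ with precision $\epsilon/(2\alpha)$, and multiply the output by $\alpha$.
\end{proof}

For dense matrices the time is subquadratic whenever $\epsilon\ge n^{-c}$ for a constant $c<1/12$.

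\section{Diagonalizable matrices}\label{sec:diag}

If $M$ is diagonalizable with condition number $\kappa$, then by the Bauer--Fike theorem each output of Algorithm \ref{alg:main} is within $\kappa\epsilon$ of some eigenvalue of $M$. That theorem does not provide a one-to-one matching at this distance. In this section we obtain such a matching directly, without deflation.

\subsection{Main result}

\begin{thm}\label{thm:forward}
Let $M=E\diag(\lambda_1,\ldots,\lambda_n)E^{-1}$, with $\|M\|\le1$, be given by a block-encoding. Let $\kappa\ge\|E\|\|E^{-1}\|$ be known, and let $\epsilon\in(0,1)$. With $\tO(n\kappa/\epsilon^5)$ queries and operations, and no QRAM, a quantum algorithm outputs $\tilde\lambda_1,\ldots,\tilde\lambda_n$ such that, with probability at least $0.99$, after a reordering $|\tilde\lambda_j-\lambda_j|\le\epsilon$ for all $j$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:forward}}

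In this proof we take $h=1/\lceil57/\epsilon\rceil$, $\rho=h/20$, $\gamma=\rho/\kappa$ and $t=\gamma^2/n$. Let $f(z)=F_t(M-z)$, and put $m_a=\frac1{4\pi}\int f\,\nabla^2\phi_a$ for every grid point $a$. By Lemma \ref{lem:F}(c), $m_a\ge0$.

\begin{claim}\label{claim:transport}
Each $\lambda_j$ can distribute a unit mass among the grid points within distance $2h$ of it, in such a way that each $a$ receives exactly $m_a$.
\end{claim}

\begin{proof}
Let $u(z)=\log|\det(M-z)|^2$, and let $\sigma_j$ be the singular values of $M-z$. In a suitable order, $\sigma_j\ge|z-\lambda_j|/\kappa$. Write $\log_+=\max\{\log,0\}$. Maximizing each term separately,
\[
0\le f(z)-u(z)=\sup_{w>0}\sum_j\Big[\log\Big(1+\frac w{\sigma_j^2}\Big)-\frac w{\gamma^2}\Big]
\le\sum_j\log_+\frac{\gamma^2}{\sigma_j^2}\le\sum_j\log_+\frac{\rho^2}{|z-\lambda_j|^2}.
\]
The $j$-th function on the right is supported in the disc of radius $\rho$ about $\lambda_j$, and has integral $\pi\rho^2$. In particular $f-u$ has compact support, so $\sum_am_a=n$.

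Let $I\subseteq\{1,\ldots,n\}$. Let $S$ be the set of grid points within $2h$ of $\{\lambda_j:j\in I\}$, and put $\phi=\sum_{a\in S}\phi_a$. Then
\[
\sum_{a\in S}m_a\ge\sum_{j=1}^n\Big[\phi(\lambda_j)-\frac1{4\pi}\int\log_+\frac{\rho^2}{|z-\lambda_j|^2}\,\max\{-\nabla^2\phi,0\}\Big].
\]
For $j\in I$ we have $\phi=1$ on the disc about $\lambda_j$, since $\sqrt2h+\rho<2h$. So the $j$-th bracket equals $1$.

Every other bracket is nonnegative. Indeed, by (\ref{eq:lap}), $\nabla^2\phi_a\ge\pi^2h^{-2}(\sqrt{\phi_a}-2\phi_a)$, which is nonnegative where $\phi_a\le1/4$. So if the integral in the $j$-th bracket is not zero, then $\phi_a>1/4$ somewhere in the disc, for some $a\in S$. Since $|\nabla\phi_a|\le3/h$, this gives $\phi(\lambda_j)\ge0.1$. The subtracted term is at most $\pi^2\rho^2/h^2<0.1$, because $|\nabla^2\phi|\le4\pi^2/h^2$.

Thus $\sum_{a\in S}m_a\ge|I|$ for all $I$. The claim follows from the max-flow min-cut theorem.
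\end{proof}

In particular $m_a=0$ unless $a$ is in the interior of $[-2,2]^2$, where $m_a=\sum_{Q\ni a}J_{Q,a}(f)$. Apply Proposition \ref{prop:est} with $r=0$, $\gamma'=\gamma$ and $\delta=1/(40N)$ to all $4N$ pairs $(Q,a)$. With high probability we obtain numbers $\tilde m_a$ with $\sum_a|\tilde m_a-m_a|\le0.1$. The cost is $\tO(N^2n/\gamma)=\tO(n\kappa/\epsilon^5)$. The next claim finishes the proof. It clusters the mass and rounds along a tree, in the manner of algorithms for capacitated $k$-center \cite{kcenter}.

\begin{claim}
From the numbers $\tilde m_a$ we can compute, with $O(N^2+n)$ operations, a list that can be matched one-to-one with $\lambda_1,\ldots,\lambda_n$ within distance $57h$.
\end{claim}

\begin{proof}
Call a grid point \emph{heavy} if the sum of $\tilde m$ over the grid points within $3h$ of it is at least $1/2$. By Claim \ref{claim:transport}, each eigenvalue is within $h$ of a heavy point, and each heavy point is within $5h$ of an eigenvalue. Choose a maximal set of heavy points with mutual distances greater than $14h$, and call them \emph{centers}. Assign each grid point to a nearest center. Let $p_c$ and $\tilde p_c$ be the sums of $m$ and $\tilde m$ over the points assigned to $c$.

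For each center $c$, all the mass of some eigenvalue lies within $7h$ of $c$, so $p_c\ge1$. We replace $\tilde p_c$ by $\max\{\tilde p_c,1\}$, and still have $\sum_c|\tilde p_c-p_c|\le0.1$. Each eigenvalue is within $15h$ of a center, so its mass is assigned to centers within $19h$ of it. Join two centers if their distance is at most $38h$. The mass of each eigenvalue stays in one component of this graph, so the sum of $p$ over a component is an integer.

Choose a rooted spanning tree in each component, and let $T_c$ consist of $c$ and its descendants. Let $S_c$ be $\sum_{b\in T_c}\tilde p_b$, rounded down if $c$ is not a root and to the nearest integer if $c$ is a root. Put $\theta_c=\sum_{b\in T_c}\tilde p_b-S_c$. Then $0\le\theta_c<1$ away from the roots. At a root, $S_c$ is the sum of $p$ over its component, and so the sum of $|\theta_c|$ over all roots is at most $0.1$. We list $c$ with multiplicity
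\[
n_c=S_c-\sum_{b\text{ child of }c}S_b=(\tilde p_c-\theta_c)+\sum_{b\text{ child of }c}\theta_b .
\]
All terms on the right are nonnegative, and $\sum_cn_c=n$.

For $I\subseteq\{1,\ldots,n\}$, let $X$ be the set of centers within $19h$ of $\{\lambda_j:j\in I\}$. Let $X'$ consist of these centers and their parents. Then
\[
\sum_{c\in X'}n_c\ge\sum_{c\in X}\tilde p_c-0.1\ge|I|-0.2 .
\]
The left side is an integer, so it is at least $|I|$. Each point of $X'$ is within $57h$ of $\{\lambda_j:j\in I\}$. Hall's theorem gives the matching.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The lower bounds come from the fact that a correct answer determines multiplicities exactly.

\begin{thm}\label{thm:lower}
Let $n\ge2$ and $\epsilon\le1/4$, and consider algorithms that succeed with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Problem \ref{prob} requires $\Omega(n/\epsilon)$ block-encoding queries, even for real diagonal $M$.
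\item[(b)] For $1\le s\le n$, Problem \ref{prob} for real symmetric $s$-sparse $M$ requires $\Omega(n\sqrt s)$ quantum calls, or $\Omega(ns)$ classical calls, to the sparse access oracles.
\item[(c)] The task of Theorem \ref{thm:forward} requires $\Omega(n/\epsilon)$ queries. If $2\le\kappa\le1/(6\epsilon)$, it requires $\Omega(n\kappa/\epsilon)$ queries.
\end{enumerate}
\end{thm}

\begin{proof}
We use the adversary argument of Ambainis \cite{ambainis}. Let the oracle $O_x$ depend on a bit string $x$. Suppose that it is block diagonal, with orthogonal projections $\Pi_j$ onto the blocks, and that flipping $x_j$ changes only the $j$-th block, by at most $\theta$ in norm. Let $\mathcal R\subseteq X\times Y$ consist of pairs that differ in one bit. Suppose that each $x\in X$ is in at least $p$ pairs and each $y\in Y$ is in at least $q$ pairs.

Let $\psi_x$ be the state of an algorithm that distinguishes $X$ from $Y$. The sum $\sum_{(x,y)\in\mathcal R}|\langle\psi_x|\psi_y\rangle|$ starts at $|\mathcal R|$, and must fall by a constant fraction. By the Cauchy--Schwarz inequality, one query changes it by at most
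\[
\theta\sum_{(x,y)\in\mathcal R}\|\Pi_{j(x,y)}\psi_x\|\,\|\Pi_{j(x,y)}\psi_y\|\le\theta\sqrt{|X||Y|}\le\frac{\theta|\mathcal R|}{\sqrt{pq}},
\]
where $j(x,y)$ is the bit in which $x$ and $y$ differ. So $\Omega(\sqrt{pq}/\theta)$ queries are needed.

We also use the following fact. If $M_0$ is Hermitian and $\|\Delta\|\le\delta$, then the eigenvalues of $M_0+\Delta$ lie in the discs of radius $\delta$ about the distinct eigenvalues of $M_0$. If these discs are disjoint, then by continuity each contains as many eigenvalues of $M_0+\Delta$ as of $M_0$.

(a) Let $M=\diag(3\epsilon x_1,\ldots,3\epsilon x_n)$, block-encoded by a direct sum of $2\times2$ rotations. Then $\theta=O(\epsilon)$. A solution of Problem \ref{prob} reveals the Hamming weight of $x$. For the weights $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$ we have $p,q\ge n/2$.

(b) Let $n'=\lfloor n/2\rfloor$. We may assume that $s\le n'$. Fix an $s$-regular bipartite graph with $n'$ vertices on each side and adjacency matrix $A$, adding an isolated vertex if $n$ is odd. Let $x$ be the indicator of a matching in this graph, with adjacency matrix $A_x$. Put $M=0.9A_x+A/(10s)$. Then $\|M\|\le1$, and the positions of the nonzero entries do not depend on $x$. Apply the fact above with $M_0=0.9A_x$ and $\delta=0.35$. The number of outputs within $0.35$ of $0.9$ is the size of the matching.

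Let $X$ and $Y$ be the matchings of sizes $\ell=\lfloor n'/4\rfloor$ and $\ell+1$, related by inclusion. We may take $p=n's-2\ell s\ge n's/2$, $q=\ell+1\ge n'/4$ and $\theta=2$. This gives the quantum bound. Classically, distinguishing the empty matching from a single edge is a search among $n's$ bits.

(c) The first bound follows from the matrices in (a). For the second, take a direct sum of $\lfloor n/2\rfloor$ blocks
\[
\begin{pmatrix}0&3\kappa\epsilon\\4^{x_j}\cdot3\epsilon/\kappa&0\end{pmatrix},
\]
with an extra zero if $n$ is odd. All entries are at most $1/2$. Each block has eigenvalues $\pm2^{x_j}\cdot3\epsilon$, and is made symmetric by a diagonal similarity of condition number at most $\kappa$. The matrix is a fixed permutation times a diagonal matrix, so it has a block-encoding with $\theta=O(\epsilon/\kappa)$. The output reveals the weight of $x$, and we conclude as in (a).
\end{proof}

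\section{Conclusions}

At fixed backward error, the whole spectrum of any matrix of norm at most $1$ can be computed with $\tO(n)$ block-encoding queries, or, with QRAM, in time $n^{3/2+o(1)}$ from its entries. Both exponents are optimal already for Hermitian matrices. So complex eigenvalues, Jordan blocks and ill-conditioned eigenvectors do not change the exponent of $n$.

The main question left open is the dependence on the precision. The query complexity of Problem \ref{prob} lies between $\Omega(n/\epsilon)$ and $\tO(n/\epsilon^6)$, and we do not know whether non-normal matrices are harder than Hermitian ones in this respect. Treating all the squares in superposition may lower the exponent. It would also be interesting to achieve nearly linear time without QRAM. Theorem \ref{thm:forward} does this for well-conditioned matrices, but the general algorithm needs to store the deflated vectors.

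\appendix

\section{Quantum techniques: brief overview}\label{app:tools}

We use products and linear combinations of block-encodings, and the following known results. Numbers in \cite{gslw} refer to its arXiv version.

\paragraph{State preparation \cite{kp}.} A unit vector in $\C^n$ can be stored in QRAM with $\tO(n)$ operations. After that, the corresponding state can be prepared with polylogarithmically many operations.

\paragraph{Amplitude amplification and estimation \cite{bhmt}.} Let a circuit succeed with amplitude $\alpha$. If $\alpha\ge\alpha_0$, then $O(1/\alpha_0)$ rounds of amplification produce a success with constant probability. For any $\alpha$, $j$ rounds multiply the successful component by a scalar of modulus at most $2j+1$. With $O(m)$ uses of the circuit and its inverse, $\alpha$ can be estimated to within $1/m$ with probability at least $2/3$. Consequently, the mean of an output bounded by $R$ can be estimated to within $R/m$ with $O(m)$ uses. Logarithmically many repetitions make the failure probabilities inverse polynomial.

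\paragraph{Singular value transformation \cite{gslw}.} Let $C$ be block-encoded, and let $p$ be a real even polynomial of degree $m$ that is bounded by $1$ on $[-1,1]$. Then $p((C^\dag C)^{1/2})$ can be block-encoded with $O(m)$ uses of the encoding of $C$. Degree $O(\delta^{-1}\log(1/\xi))$ suffices to approximate the indicator of a symmetric interval to within $\xi$, outside transition regions of width $\delta$ (Lemma 29 there). If $K>1$ and $\|C\|\le1/(2K)$, then $KC$ can be block-encoded to relative error $\xi$ with $O(K\log(K/\xi))$ uses (Theorem 30 there). The rotation angles for degree $m$ can be computed with $\tO(m^3)$ operations \cite{haah}. This accounts for the terms $\delta^{-3}$ and $\eta^{-3}$ in Lemma \ref{lem:tomo} and Proposition \ref{prop:defl}.

\section{Proof of Lemma \ref{lem:tomo}}\label{app:tomo}

(a) Let $U$ be a diagonal matrix of independent random signs, followed by the Fourier transform on $\mathbb{Z}_n$. Put $y'=Uy$. Take a control qubit in the state $\ket+$. If it is $0$, prepare the uniform superposition with flag $0$. If it is $1$, run the given circuit and apply $U$. Measure the flag and the index $j$. Measure the control in the Pauli $X$ or $Y$ basis, chosen at random, and record the outcome $(\ket0+\omega\ket1)/\sqrt2$ as $\omega\in\{\pm1,\pm i\}$. The probability of flag $0$ together with $(\omega,j)$ is $\frac18|n^{-1/2}+\bar\omega y'_j|^2$.

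Let $Z=2\sqrt n\,\omega\,U^\dag\ket j$ if the flag is $0$, and $Z=0$ otherwise. Summing over $\omega$ and $j$ gives $\E[Z\mid U]=y$ and
\[
\E\big[|b^\dag Z|^2\mid U\big]=2+2n\sum_j|(Ub)_j|^2|(Uy)_j|^2 .
\]
For any $v$ with $\|v\|\le1$ we have $\E|(Uv)_j|^4\le3/n^2$. By the Cauchy--Schwarz inequality, $\E|b^\dag Z|^2\le8$. Let $\hat y$ be the average of $m$ samples with the same $U$. Given $U$, they are independent and unbiased, so $\E|b^\dag(\hat y-y)|^2\le8/m$. Summing over an orthonormal basis gives the second bound. The average is computed by tallying the outcomes and applying one fast Fourier transform.

(b) Suppose that we know $\hat y$ with $\|\hat y-y\|\le\tau\le1$. Initially $\hat y=0$ and $\tau=1$. Since $\|\hat y\|\le2$, a linear combination of two circuits prepares $(y-\hat y)/3$ with flag $0$. Amplify this to $(y-\hat y)/(2\tau)$, with relative error $1/8$, using $\tO(1/\tau)$ calls. By (a) with $m=O(n\log(2/\delta))$, we can estimate the amplified vector to within $1/8$, with failure probability at most $1/(10\log_2(2/\delta))$. Adding $2\tau$ times this estimate to $\hat y$ reduces the error to at most $2\tau(1/16+1/8)<\tau/2$. After $\lceil\log_2(1/\delta)\rceil$ steps the error is at most $\delta$. \qed

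\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}

If $R\le\delta$, output $0$. Otherwise put $\tau_l=2^{-l}R$, and let $\ell$ be the least integer with $\tau_\ell\le\delta/4$. Let $x$ be uniformly random, and put $Y_0=0$. For $1\le l\le\ell$, let $Y_l$ be the median of logarithmically many estimates of $Y(x)$ with precision $\tau_l$, truncated to $[-R,R]$. We can ensure that $|Y_l-Y(x)|\le\tau_l$ except with probability $\xi'=\delta/(32R\ell)$.

Let $Z_l$ be $Y_l-Y_{l-1}$, computed at the same $x$ and truncated to $[-3\tau_l,3\tau_l]$. The truncation changes the value with probability at most $2\xi'$, and by at most $2R$. Hence
\[
\Big|\sum_{l=1}^\ell\E Z_l-\E Y\Big|\le4R\ell\xi'+2R\xi'+\tau_\ell<\frac\delta2 .
\]
A sample of $Z_l$ is produced coherently at cost $\tO(T/\tau_l)$. Amplitude estimation finds $\E Z_l$ to within $\delta/(2\ell)$, with high probability, from $\tO(\tau_l/\delta)$ uses of this circuit. So each of the $\ell$ levels costs $\tO(T/\delta)$, and the sum of the estimates is within $\delta$ of $\E Y$. \qed

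\begin{thebibliography}{99}

\bibitem{alase} A.~Alase and S.~Karuvade. Resolvent-based quantum phase estimation: Towards estimation of parametrized eigenvalues. arXiv:2410.04837, 2024.

\bibitem{ambainis} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64(4):750--767, 2002.

\bibitem{mlmc} D.~An, N.~Linden, J.-P.~Liu, A.~Montanaro, C.~Shao and J.~Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. \emph{Quantum}, 5:481, 2021.

\bibitem{kcenter} H.-C.~An, A.~Bhaskara, C.~Chekuri, S.~Gupta, V.~Madan and O.~Svensson. Centrality of trees for capacitated $k$-center. \emph{Math. Program.}, 154:29--53, 2015.

\bibitem{banks} J.~Banks, J.~Garza-Vargas, A.~Kulkarni and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. arXiv:1912.08805, 2019.

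\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305:53--74, 2002.

\bibitem{cgw} Y.~Chen, A.~Gily\'en and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765, 2024.

\bibitem{colbrook} M.~J.~Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614, 2026.

\bibitem{dalzell} A.~M.~Dalzell and Y.~Su. Quantum oblique eigenprojection. arXiv:2609.40254, 2026.

\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366, 2001.

\bibitem{futamura} Y.~Futamura, X.~Ye and T.~Sakurai. Contour integral-based quantum algorithm for estimating matrix eigenvalue density. arXiv:2112.05395, 2021.

\bibitem{fk} Y.~V.~Fyodorov and B.~A.~Khoruzhenko. On absolute moments of characteristic polynomials of a certain class of complex random matrices. \emph{Commun. Math. Phys.}, 273:561--599, 2007.

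\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. arXiv:1806.01838.

\bibitem{girko} V.~L.~Girko. Circular law. \emph{Theory Probab. Appl.}, 29(4):694--706, 1985.

\bibitem{haah} J.~Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum}, 3:190, 2019.

\bibitem{hardt} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. In \emph{NIPS}, 2014.

\bibitem{kp} I.~Kerenidis and A.~Prakash. Quantum recommendation systems. In \emph{ITCS}, 2017.

\bibitem{kitaev} A.~Yu.~Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem{linshang} H.~Lin and Y.~Shang. Quantum eigensolver for non-normal matrices via ground state energy estimation. arXiv:2502.18119, 2025.

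\bibitem{low} G.~H.~Low. Hamiltonian simulation with nearly optimal dependence on spectral norm. In \emph{STOC}, 2019. arXiv:1807.03967.

\bibitem{lowsu} G.~H.~Low and Y.~Su. Quantum eigenvalue processing. In \emph{FOCS}, 2024. arXiv:2401.06240.

\bibitem{musco} C.~Musco, C.~Musco, R.~Shah, J.~Urschel and N.~West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.

\bibitem{shao} C.~Shao. Computing eigenvalues of diagonalizable matrices in a quantum computer. arXiv:1912.08015, 2019. Journal version in \emph{ACM Trans. Quantum Comput.}, 3(4), 2022.

\bibitem{sniady} P.~\'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.}, 193(2):291--313, 2002.

\bibitem{vz} M.~Vogel and O.~Zeitouni. Deterministic equivalence for noisy perturbations. arXiv:2001.09024, 2020.

\bibitem{zzhy} X.-M.~Zhang, Y.~Zhang, W.~He and X.~Yuan. Exponential quantum advantages for practical non-Hermitian eigenproblems. \emph{Phys. Rev. Lett.}, 135:140601, 2025.

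\bibitem{zwy} Y.~Zhang, Y.~Wu and X.~Yuan. Heisenberg-limited quantum eigenvalue estimation for non-normal matrices. arXiv:2510.19651, 2025.

\bibitem{zhong} P.~Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844, 2021.

\end{thebibliography}

\end{document}
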